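# The Growth Rate of the Number of Dominant Sets at Scales Proportional to the Data Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominant sets formalize the notion of a cluster in an edge-weighted graph. Pavan and Pelillo arrange them in a hierarchy by maximizing $x'(A-\alpha I)x$ over the simplex while lowering the scale $\alpha$, so that a landscape with one maximum turns into one with many. In this paper we determine how many, in the worst case, when the scale is proportional to the number $n$ of data points. For symmetric similarities in $[0,1]$ and any fixed $\theta>0$, the largest possible number of dominant sets at a scale $\theta n\le\alpha\le n/2-1$ is
$$2^{\,n/2-\alpha+o(n)}.$$
Above this range it is one. The upper bound holds for the supports of all Karush-Kuhn-Tucker points. It follows from a general theorem: a quadratic program on the nonnegative orthant, whose Hessian lies within a fixed Frobenius distance of the identity, has at most $2^{n/2+o(n)}$ such supports. For nonsymmetric complementarity problems of the same kind the number can be $2^{n-1}$, so symmetry halves the exponent.

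## 1. Introduction

Pairwise clustering looks for coherent groups of vertices in a similarity graph. In an unweighted graph the natural candidates are the maximal cliques, and Moon and Moser [7] showed that their largest possible number is of order $3^{n/3}$. Dominant sets [9] carry the notion over to weighted graphs, where they correspond to strict local maximizers of a quadratic form on the simplex.

To obtain a hierarchy, Pavan and Pelillo [10] subtracted $\alpha I$ from the similarity matrix. For similarities in $[0,1]$ they proved that a single cluster remains when $\alpha>n-1$, and that every cluster other than the whole set has at least $\alpha+1$ vertices. Their algorithm lowers $\alpha$ in the expectation that the landscape will reveal structure gradually. Their bounds control the size of the clusters, but leave open how many of them compete at a given scale.

For unrestricted quadratic forms this counting question goes back to work on stable polymorphisms and evolutionarily stable strategies [2, 13]. The constructions of Bomze, Schachinger and Ullrich [1] give about $1.49^n$ strict local maximizers. The supports form an antichain, so Sperner's theorem bounds their number by $\binom{n}{\lfloor n/2\rfloor}$. We know of no published upper bound with a base smaller than $2$, either in general or for the regularized programs of [10] at the scales $\alpha<n/2-1$.

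In this paper we find the exact exponent for the regularized programs, at all scales $\alpha\ge\theta n$ with $\theta>0$ fixed. The worst-case number of clusters is $2^{n/2-\alpha+o(n)}$ up to $\alpha=n/2-1$, and one beyond that point. We do not settle the unrestricted problem.

The main work is the upper bound. A net argument does not suffice, because solutions that are extremely close to each other may have different supports. Instead, we decide the membership of the vertices in stages. About $2\alpha$ vertices can be decided at almost no cost. The others are divided into two classes in such a way that, by the symmetry of the matrix, the memberships in either class determine the outcome of each stage. It is then enough to record the smaller class.

The choice of the smaller of two classes recalls Seidel's proof of the upper bound theorem for polytopes [11], and our treatment of spread-out solutions uses low-rank approximation in the manner of Frieze and Kannan [4]. The matching example combines two known devices: the iterated tent map (see, e.g., [12]), and the simulation of truncated linear gates by geometrically weighted quadratic penalties of Fearnley et al. [3]. That very mild nonconvexity can make quadratic programs hard has been known since Pardalos and Vavasis [8].

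## 2. Dominant sets at a given scale

### 2.1. The regularized program

A *similarity matrix* is a symmetric $n\times n$ matrix $A$ with zero diagonal and entries in $[0,1]$. A prime denotes transposition, $e$ is the all-ones vector, and $\Delta=\{x\ge0: e'x=1\}$. For $\alpha\ge0$ we consider the program

$$\text{maximize } f_\alpha(x)=x'(A-\alpha I)x\quad\text{subject to } x\in\Delta. \tag{1}$$

Its Karush-Kuhn-Tucker (KKT) conditions are

$$(Ax)_i-\alpha x_i=f_\alpha(x)\ \text{ if } x_i>0,\qquad (Ax)_i\le f_\alpha(x)\ \text{ if } x_i=0. \tag{2}$$

A *dominant set at scale* $\alpha$ is the support of a strict local solution of (1) at which the inequalities in (2) are strict. By [9, 10], these are the dominant sets of the graph with weights $a_{ij}+\alpha$.

### 2.2. The counting problem

Let $N(n,\alpha)$ be the largest number of dominant sets at scale $\alpha$, over all similarity matrices of order $n$.

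**Theorem 1.**

1. *If $\alpha>n/2-1$, then $N(n,\alpha)=1$.*
2. *If $0\le\alpha\le n/2-1$, then $N(n,\alpha)\ge2^{n/2-\alpha-3}$.*
3. *For all $\theta,\delta>0$ there is an $n_0$ such that, whenever $n\ge n_0$ and $\theta n\le\alpha\le n/2-1$, the KKT points of (1) have at most $2^{n/2-\alpha+\delta n}$ distinct supports. In particular, $N(n,\alpha)\le2^{n/2-\alpha+\delta n}$.*

Parts 3 and 2 are proved in Sections 5 and 6. Part 1 follows from an elementary eigenvalue bound.

**Lemma 1.** *A symmetric $k\times k$ matrix $B$ with entries in $[0,1]$ has no eigenvalue below $-k/2$.*

*Proof.* Write $v=v^+-v^-$, where the positive and negative parts have $k_+$ and $k_-$ nonzero entries. Then
$$v'Bv\ge-2\|v^+\|_1\|v^-\|_1\ge-2\sqrt{k_+k_-}\,\|v^+\|\,\|v^-\|\ge-\tfrac k2\|v\|^2.\qquad\square$$

Let $\bar A=ee'-I-A$ and $Q=(1+\alpha)I+\bar A$, so that $f_\alpha(x)=1-x'Qx$ on $\Delta$. If $\alpha>n/2-1$, Lemma 1 shows that $Q$ is positive definite, so (1) has a single KKT point. The complete graph has a dominant set at every scale, and part 1 follows.

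## 3. A family of piecewise linear systems

Let $x$ satisfy (2). Put $G=-\bar A/(1+\alpha)$ and $u=(1+\alpha)x/(x'Qx)$. Then $(I-G)u\ge e$, with equality on the support of $x$. Hence $y=e+Gu$ satisfies $y^+=u$, and it solves

$$y=b+Gy^+ \tag{3}$$

with $b=e$. For a general symmetric $G$, equation (3) describes the KKT points $u=y^+$ of the problem of minimizing $\frac12u'(I-G)u-b'u$ over $u\ge0$. It also describes the equilibria of a symmetric threshold-linear network [6].

The *pattern* of a vector $y$ is the 0/1 vector $p$ with $p_i=1$ exactly when $y_i>0$. Our task is thus to count the patterns of the solutions of (3).

A *partial pattern* assigns bits to a subset $F$ of the indices, and its *$\beta$-weight* is $2^{-\beta|F|}$. A family of partial patterns *covers* a set of vectors if the pattern of each vector extends some member of the family. The weight of a family is the sum of the weights of its members.

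Fixing some bits in (3) leads to a slightly larger class of equations.

**Definition 1.** A *system of rank $r$* on a finite set $L$ is a pair of equations

$$y=b+Wz+Ey^+,\qquad \Lambda z=d+W'y^+, \tag{4}$$

where $W$ is an $L\times r$ matrix and $E$ and $\Lambda$ are symmetric. A *solution* is a $y\in\mathbb R^L$ that satisfies (4) for some $z\in\mathbb R^r$. The system is *$(C,\epsilon)$-weak* if $\|E\|_F\le C$, every column of $E$ has norm at most $\epsilon$, and $|L|\ge1/\epsilon$.

No bound is imposed on $W$, $\Lambda$, $b$ or $d$. Subscripts will denote subvectors and submatrices.

**Lemma 2.** *Let $G$ be symmetric with $\|G\|_F\le C$, and let $0<\delta\le1/2$. Fix a partial pattern on $F$, let $P\subseteq F$ be its set of ones, and let $R$ be the complement of $F$. Let $r$ be the number of eigenvalues of $I-G_{PP}$ in $(-\delta,\delta)$. Then $r\le4C^2$, and there is a system of rank $r$ on $R$ that is solved by $y_R$ whenever $y$ solves (3) and has the given bits on $F$. Its matrix $E$ satisfies*
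$$\|E\|_F\le C+C^2/\delta,\qquad \|E_{\cdot j}\|\le(1+C/\delta)\|G_{\cdot j}\|\quad(j\in R).$$

*Proof.* Each of the $r$ eigenvalues comes from an eigenvalue of $G_{PP}$ exceeding $1/2$, so $r\le4C^2$. Let $\Lambda$ be the diagonal matrix of these eigenvalues, and let the columns of $Y$ be corresponding orthonormal eigenvectors. Let $Z$ invert $I-G_{PP}$ on the orthogonal complement of these columns and vanish on their span, so that $\|Z\|\le1/\delta$.

We have $(I-G_{PP})y_P=b_P+G_{PR}y_R^+$. With $z=Y'y_P$ this reads
$$y_P=Yz+Z(b_P+G_{PR}y_R^+),\qquad \Lambda z=Y'b_P+Y'G_{PR}y_R^+.$$
Substitution in the rows of (3) indexed by $R$ gives (4), with $W=G_{RP}Y$ and $E=G_{RR}+G_{RP}ZG_{PR}$. The bounds on $E$ follow. $\square$

## 4. Covering the solutions

This section is devoted to the following result.

**Proposition 1.** *Fix $r\ge0$ and $C>0$. Suppose that $\beta>1/2$, or that $r=0$ and $\beta>0$. There is an $\epsilon>0$ such that the solutions of every $(C,\epsilon)$-weak system of rank at most $r$ have a cover of $\beta$-weight at most $1/2$.*

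A vector is *$M$-sparse* if it has at most $M$ nonzero entries. For $y\neq0$ we write $\hat y=y/\|y\|$, and $\mathrm H$ denotes the binary entropy function.

### 4.1. Spread-out solutions

**Lemma 3.** *For all $r$ and all $C,\beta,\kappa>0$ there are integers $M_1,M_2,\dots$ with the following property. Every system of rank at most $r$ with $\|E\|_F\le C$ has a family of $\beta$-weight at most $\kappa$ that covers its nonzero solutions, except possibly those for which*
$$\hat y\text{ is within distance }1/\ell\text{ of an }M_\ell\text{-sparse vector, for every }\ell\ge1. \tag{5}$$

*Proof.* It suffices to cover, for each $\ell$, the solutions violating the $\ell$th condition by a family of weight at most $\kappa2^{-\ell}$. Choose $\gamma\in(0,1/2)$ with $\mathrm H(\gamma)\le\beta/2$, and then $\eta>0$ with $4\eta^2<\gamma/(8\ell^2)$.

At most $C^2/\eta^2$ singular values of $E$ exceed $\eta$. By (4), every $\hat y$ therefore lies within $\eta$ of a fixed subspace of dimension at most $r+1+C^2/\eta^2$. Hence it lies within $2\eta$ of one of $K$ centers, where $K$ depends only on $r$, $C$ and $\eta$.

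Let $M_\ell=2^{j_0+1}$, let $y$ violate the $\ell$th condition, and let $c$ be its center. Order the indices so that $|c_1|\ge|c_2|\ge\cdots$. Since $2\eta\le1/(2\ell)$, we have $\sum_{i>M_\ell}c_i^2\ge1/(4\ell^2)$.

Consider the blocks $\{2^j+1,\dots,2^{j+1}\}$ with $j\ge j_0$ and $2^{j+1}\le|L|$. Wherever the patterns of $y$ and $c$ disagree, $|\hat y_i-c_i|\ge|c_i|$. If they disagreed on more than a fraction $\gamma$ of every block, we would get
$$4\eta^2\ge\gamma\sum_j2^jc_{2^{j+1}}^2\ge\frac\gamma2\sum_{i>M_\ell}c_i^2\ge\frac{\gamma}{8\ell^2},$$
which is false.

We may therefore take, for each center and each block, all partial patterns on the block that differ from the pattern of the center in at most a fraction $\gamma$ of the places. Their total weight is at most $K\sum_{j\ge j_0}2^{-\beta2^j/2}$, which is small enough for large $j_0$. $\square$

### 4.2. Limit systems

We prove Proposition 1 by compactness. Fix a nonprincipal ultrafilter on the integers $\nu\ge1$. All limits are taken along it, and "eventually" means for a set of $\nu$ belonging to it.

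A *limit system* is a sequence of $(C,\epsilon_\nu)$-weak systems of a common rank, on sets $L_\nu$, with $C$ fixed and $\epsilon_\nu\to0$. A sequence of counterexamples to Proposition 1 would yield a limit system. It is therefore enough to prove:

> $(*)$ For every $\kappa>0$, the solutions of a limit system of rank $r$ eventually have a cover of $\beta$-weight at most $\kappa$.

An *index* of a limit system is a sequence $i_\nu\in L_\nu$, up to eventual equality, and $L$ now denotes the set of indices. Finite subsets of $L$, partial patterns on them, and finitely supported vectors can eventually be read in $L_\nu$. A bounded sequence of vectors has an entrywise limit in $\ell^2(L)$. We usually omit the subscript $\nu$.

Fix a partial pattern on a finite set $F\subset L$, with set of ones $P$ and complement $R$. Then $Z=(I-E_{PP})^{-1}\to I$ and $\|E_{RP}\|\to0$. Eliminating $y_P$ from (4) gives the *restricted system* on $R$, with data

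$$\begin{aligned}
\tilde W&=W_R+E_{RP}ZW_P,&\tilde b&=b_R+E_{RP}Zb_P,&\tilde E&=E_{RR}+E_{RP}ZE_{PR},\\
\tilde\Lambda&=\Lambda-W_P'ZW_P,&\tilde d&=d+W_P'Zb_P.
\end{aligned}\tag{6}$$

It is again a limit system of rank $r$. It is solved by $y_R$ for every solution $y$ with the given bits.

Call a limit system *reducible* if its solutions are eventually solutions of a limit system of rank $r-1$ on the same sets. No system of rank $0$ is reducible.

**Lemma 4.** *A limit system is reducible in each of the following cases:*

*(a) there are vectors $z_0$ with $z_0'\Lambda z_0\neq0$ and $\|Wz_0\|^2/|z_0'\Lambda z_0|\to0$;*

*(b) $W$ is eventually not injective.*

*Proof.* (a) Put $w=Wz_0$ and $\mu=z_0'\Lambda z_0$. Write $z=\zeta z_0+Bz_1$, where the columns of $B$ form a basis of $(\Lambda z_0)^\perp$. The second equation of (4) splits into
$$\mu\zeta=z_0'd+w'y^+,\qquad B'\Lambda Bz_1=B'd+(WB)'y^+.$$
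Substituting for $\zeta$ changes $b$ and replaces $E$ by $E+ww'/\mu$. The added matrix tends to zero in Frobenius norm.

(b) Let $Wz_0=0$ with $z_0\ne0$. If $\Lambda z_0=0$, we may confine $z$ to the hyperplane $z_0^\perp$. Otherw, the equation $z_0'\Lambda z=z_0'd$ confines $z$ to an affine hyperplane. In both cases write $z=\bar z+Bz_1$, with $B$ having $r-1$ columns, and multiply the second equation of (4) by $B'$. $\square$

An irreducible system can thus be *normalized*. A linear change of $z$ gives $W'W=I$, a translation of $z$ gives $W'b=0$, and a positive rescaling of $y$ gives $\|b\|\in\{0,1\}$. These operations change neither the patterns nor the column spaces of $W$ and $[W\ b]$. After normalization $\Lambda$ is bounded, since otherwise (a) applies to an eigenvector of largest eigenvalue in absolute value.

### 4.3. Either class of bits determines a step

Fix an integer $M\ge3$ and a normalized irreducible limit system. We use three spaces.

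- $\mathcal V\subset\ell^2(L)$ consists of the entrywise limits of bounded sequences in the column space of $[W\ b]$. Its dimension is at most $r+1$.
- $\mathcal S\subseteq\mathcal V$ is spanned by the $M$-sparse vectors whose distance from that column space tends to zero.
- $\mathcal S_0$ is the kernel on $\mathcal S$ of the functional $\tau(v)=\lim b'v$. Equivalently, it consists of the $h\in\mathcal S$ with $WW'h\to h$.

Let $J$ be the union of the supports of the vectors of $\mathcal S$, so that $|J|\le(r+1)M$. A *guide* is a vector $g\in\mathcal S_0$ of largest possible support. Every vector of $\mathcal S_0$ vanishes wherever $g$ does. Fix a guide and put
$$J^+=\{i:g_i>0\},\qquad J^-=\{i:g_i<0\}.$$

A *sparse limit* is a $v\in\mathcal S$ with $\tau(v)=1$ that is the limit in norm of a sequence of solutions. A partial pattern $p$ on $J$ *conforms* to $v\in\mathcal S$ if $v_i^+=p_iv_i$ for all $i\in J$. We call $p$ *flat* if its restricted system is irreducible. We call it *regular* if it is flat and conforms either to a nonzero vector of $\mathcal S_0$ or to a sparse limit.

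For regular $p$ we define a nonempty set $F(p)\subseteq J$. If $p$ conforms to some nonzero vector of $\mathcal S_0$, then $F(p)$ is the union of the supports of all such vectors. Otherwise, it is the union of the supports of all sparse limits to which $p$ conforms.

**Lemma 5.** *If two regular patterns $p,q$ agree on $J^+$, or agree on $J^-$, then $F(p)=F(q)$ and they agree on this set.*

*Proof.* Define a symmetric bilinear form on $\mathcal S_0$ by $\Gamma(h,k)=\lim h'W\Lambda W'k$. We first show that every flat pattern $p$ satisfies

$$\Gamma(h,k)=\sum_{i\in J}p_ih_ik_i\qquad(h,k\in\mathcal S_0). \tag{7}$$

Take $z_0=W'h$ and restrict the system by $p$. Since $Wz_0\to h$ and $h$ is supported on $J$, (6) gives
$$\tilde Wz_0\to0,\qquad z_0'\tilde\Lambda z_0\to\Gamma(h,h)-\sum_ip_ih_i^2.$$
By Lemma 4(a), flatness forces the second limit to be zero. Polarization gives (7).

We may assume that $p$ and $q$ agree on $J^+$, the other case being symmetric. Let $D$ be the set where they differ, so that $g_i\le0$ on $D$.

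Suppose that $p$ conforms to $h\in\mathcal S_0$. Applying (7) to both patterns yields
$$0=\sum_i(p_i-q_i)g_ih_i=\sum_{i\in D}g_i|h_i|.$$
Thus $h_i=0$ at the indices of $D$ with $g_i<0$, and $h_i=0$ in any case where $g_i=0$. So $h$ vanishes on $D$. It follows that $q$ conforms to $h$ and agrees with $p$ on its support. The same holds with $p$ and $q$ exchanged. This proves the lemma if either pattern conforms to a nonzero vector of $\mathcal S_0$.

Otherwise, let $v$ and $w$ be any sparse limits to which $p$ and $q$ respectively conform. Along solutions tending to $v$ we have $Ey^+\to0$, and hence $z-W'v\to0$. The same holds for $w$. Subtract the second equations of (4) for the two sequences and multiply by $g'W$. Since $\Lambda$ is bounded and $v-w\in\mathcal S_0$, we obtain
$$\Gamma(g,v-w)=g'(v^+-w^+)=\sum_ig_i(p_iv_i-q_iw_i).$$
By (7) for $q$, the left side equals $\sum_iq_ig_i(v_i-w_i)$. Hence $\sum_{i\in D}g_i|v_i|=0$, and $v$ vanishes at the indices of $D$ with $g_i<0$.

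If $i\in D$ and $g_i=0$, then $v_i=w_i$. This common value is both nonnegative and nonpositive, because $p_i\ne q_i$. So $v$ vanishes on all of $D$, and we conclude as before. $\square$

The next lemma allows us to keep the same two classes from one step to the next.

**Lemma 6.** *Restrict the system by a partial pattern on a finite set with complement $R$, and suppose that the result is irreducible. Then it has a guide with the same sign as $g$ at every index of $R$ where $g$ is nonzero.*

*Proof.* Let $v$ be finitely supported, with $Wz+tb\to v$. By (6), $\tilde Wz+t\tilde b\to v_R$. Since restriction preserves $M$-sparsity, it maps $\mathcal S$ into the new $\mathcal S$. Taking $t=0$ shows that it maps $\mathcal S_0$ into the new $\mathcal S_0$. Now add to $g_R$ a sufficiently small generic vector of the new $\mathcal S_0$. $\square$

It remains to handle the vectors of $\mathcal V$ with large support. The union of their supports is countable, and we fix an enumeration of it. If $v\in\mathcal V$ is not $M$-sparse, its *prefix* is its pattern on its first $M$ nonzero entries.

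**Lemma 7.** *There are at most $(M+1)^{2r+2}$ prefixes.*

*Proof.* Scan the entries of $v$ up to its $M$th nonzero one, skipping those that the zeros already seen force to vanish on $\mathcal V$. Each unskipped zero lowers the dimension of the space of remaining candidates, so there are at most $r+1$ of them. The numbers of nonzero entries preceding these zeros determine the $M$ positions, which leaves at most $(M+1)^{r+1}$ possibilities.

Given the positions, the signs specify a region of an arrangement of $M$ hyperplanes in dimension at most $r+1$. There are at most $(M+1)^{r+1}$ regions. $\square$

### 4.4. Proof of Proposition 1

We prove $(*)$ by induction on $r$, treating $r=0$ along with the inductive step.

**The tree.** Fix $M$ and an integer $T$. We build a finite tree whose nodes carry partial patterns and the corresponding restricted systems. The root carries the empty pattern. A node is a *leaf* if at least $T$ indices are fixed there. A node with fewer fixed indices is *terminal* if its system is reducible, and *internal* otherwise.

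At an internal node we normalize the system and choose a guide, using Lemma 6 if the node has a parent. The node has two kinds of children:

- a *wide step* for each prefix, fixing its $M$ bits;
- a *narrow step* for each distinct partial pattern $p|_{F(p)}$ with $p$ regular, fixing those bits.

A leaf is *live* if it has a *witness*. This is a map $p:L\to\{0,1\}$ that extends its partial pattern and has the following property: at each narrow step on the path to the leaf, $p|_J$ is regular and gives rise to that step.

**Counting the live leaves.** Consider the path to a live leaf. Call an index positive or negative if it belongs to $J^+$ or $J^-$ at some internal node of the path. By Lemma 6, an index keeps its sign until it is fixed. Each signed index has therefore been fixed before the last internal node, or belongs to $J$ at that node. So there are at most $T+(r+1)M$ signed indices, and one of the two signs is carried by at most half of them.

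We record the following data:

1. that sign;
2. the bits of a witness at the indices of that sign, in the order in which they receive it, with ties broken in a fixed way and the string padded to a common length;
3. which steps are wide, and the prefix chosen at each.

These data determine the leaf. Indeed, suppose we have reconstructed the path up to some node. If the next step is wide, it is given by item 3. If it is narrow, item 2 gives the bits of the witness on all of $J^+$ or on all of $J^-$, and Lemma 5 identifies the step.

A path has at most $T$ steps, of which at most $\lceil T/M\rceil$ are wide. By Lemma 7, the number of live leaves is at most
$$2^{1+(T+(r+1)M)/2}\sum_{j\le\lceil T/M\rceil}\binom Tj(M+1)^{(2r+2)j}\le2^{(1/2+\omega_M+o(1))T}$$
as $T\to\infty$, where
$$\omega_M=\mathrm H(1/M)+\frac{(2r+2)\log_2(M+1)}{M}.$$
If $r=0$, then $\mathcal S_0=\{0\}$ and no index is signed, so the term $1/2$ in the exponent disappears.

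Each leaf has weight at most $2^{-\beta T}$, and $\omega_M\to0$ as $M\to\infty$. Choosing first $M$ and then $T$ large, we make the total weight of the live leaves at most $\kappa/2$.

**Completing the cover.** To the live leaves we add the following families, each combined with the bits already fixed:

- at each terminal node, a cover of its solutions, given by the induction hypothesis;
- at each internal node, the family of Lemma 3 and the all-zero pattern on the remaining indices;
- at each internal node, for each nonflat pattern on $J$, a cover of the solutions of its restricted system, given by the induction hypothesis.

There are finitely many of these families, and each can eventually be given arbitrarily small weight. We make their total weight at most $\kappa/2$.

Suppose that the resulting family eventually fails to be a cover, and choose a sequence of uncovered solutions. It defines a map $p:L\to\{0,1\}$ by taking the eventual bit at each index. We follow this sequence down the tree.

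It cannot reach a terminal node. At an internal node, its restriction $y$ is nonzero and satisfies (5), and $p|_J$ is flat. By (5), the entrywise limit $v$ of $\hat y$ has norm one. Also
$$\|E\hat y^+\|\le\epsilon_\nu\sqrt{M_\ell}+C/\ell\quad\text{for every }\ell,$$
so $E\hat y^+\to0$. By (4), the distance of $\hat y$ from the column space of $[W\ b]$ tends to zero, and $v\in\mathcal V$.

If $v$ is not $M$-sparse, then $p$ extends its prefix, and we take that wide step.

If $v$ is $M$-sparse, then $\hat y\to v$ in norm, $v\in\mathcal S$, and $p|_J$ conforms to $v$. Moreover $\tau(v)=\lim\|b\|^2/\|y\|\ge0$. Either $\tau(v)=0$ and $v\in\mathcal S_0$, or $y$ tends to the sparse limit $v/\tau(v)$. In both cases $p|_J$ is regular, and we take its narrow step.

We thus arrive at a leaf with witness $p$. This leaf is live and eventually covers the chosen solutions, a contradiction. $\square$

## 5. Bounds on the number of clusters

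We can now prove the general upper bound. The parameter $k$ measures how large a principal submatrix must be before convexity can be lost. Its hypothesis is empty when $k=0$.

**Theorem 2.** *For all $C>0$ and $0<\delta\le1/2$ there is a constant $c$ with the following property. Let $G$ be a symmetric $n\times n$ matrix with $\|G\|_F\le C$. Let $0\le k\le n$ be an integer such that all principal submatrices of $I-G$ of order less than $k$ have their eigenvalues at least $\delta$. Then, for every $b$, the solutions of (3) have at most*
$$2^{(n-k)/2+\delta n+c}$$
*distinct patterns.*

*Proof.* Take an $\epsilon$ for which Proposition 1 holds, with Frobenius bound $C+C^2/\delta$, both for rank $0$ with $\beta=\delta$ and for rank $\lfloor4C^2\rfloor$ with $\beta=1/2+\delta$. Let $F_0$ index the columns of $G$ whose norm exceeds $\epsilon/(1+C/\delta)$. Its size is bounded in terms of $C$ and $\delta$. Put
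$$\varphi(j)=\delta(n-j)+\tfrac12\min(n-j,\,n-k).$$

We claim that a partial pattern on a set $F\supseteq F_0$ of size $j$ is extended by at most $2^{1/\epsilon+\varphi(j)}$ patterns of solutions. We use downward induction on $j$. The claim is clear if $n-j<1/\epsilon$.

Otherwise, Lemma 2 gives a weak system on the remaining indices, of rank $0$ if $j<k$ and of rank at most $4C^2$ in general. Let $\beta=\delta$ if $j<k$, and $\beta=1/2+\delta$ if not. Proposition 1 supplies a cover of $\beta$-weight at most $1/2$, so each of its members fixes some number $s\ge1$ of further indices. In both cases $\varphi(j+s)\le\varphi(j)-\beta s$. Summing the induction hypothesis over the cover proves the claim.

Finally, sum over the $2^{|F_0|}$ patterns on $F_0$. $\square$

*Proof of Theorem 1, part 3.* We may assume that $\delta\le1/2$. For $G=-\bar A/(1+\alpha)$ we have $\|G\|_F\le n/(1+\alpha)\le1/\theta$. Let $k=\max(0,\lceil2\alpha-\delta n\rceil)$. By Lemma 1, a principal submatrix of $I-G$ of order less than $k$ has its eigenvalues at least
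$$1-\frac{2\alpha-\delta n}{2+2\alpha}\ge\frac{\delta n}{2+2\alpha}\ge\delta.$$
The supports of the KKT points of (1) are patterns of solutions of (3). By Theorem 2, the base-two logarithm of their number is at most $n/2-\alpha+\frac32\delta n+c$. Since $\delta$ is arbitrary, the result follows. $\square$

## 6. An example: Exponentially many optimal clusters

### 6.1. The construction

We prove part 2 of Theorem 1. Let $m=\lfloor\alpha\rfloor+2$ and $k=\lfloor n/2\rfloor-m$, so that $k\ge n/2-\alpha-3$. We may assume that $k\ge1$. Suppose first that $n$ is even.

Divide the vertices into two groups $V_1,V_2$ of size $m$, and $k$ pairs. Let $s_a=\sum_{i\in V_a}x_i$ and $s=s_1+s_2$. For a small $\epsilon>0$, write the two coordinates of the $j$th pair as $c_ju_j$ and $c_jv_j$, where $c_j^2=\epsilon^{2j}(1+4\epsilon^2)$. Define
$$t_0=s_1-s_2,\qquad t_j=2(u_j+v_j)-s\quad(1\le j\le k),$$
$$\Phi(x)=\sum_{j=1}^k\epsilon^{2j}\big[(u_j-v_j-t_{j-1})^2+2u_jv_j\big]+\epsilon^{2k+2}t_k^2.$$

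Regard $\Phi$ as a quadratic form in $s_1$, $s_2$ and the coordinates of the pairs. The square of each pair coordinate has coefficient one. All other coefficients are $O(\epsilon)$, because the term $2u_jv_j$ cancels the cross term of $(u_j-v_j)^2$. Let $\psi_a=O(\epsilon^2)$ be the coefficient of $s_a^2$, and define a symmetric matrix $B$ by
$$x'Bx=\Phi(x)+\sum_{a=1}^2\frac{(1-\psi_a)m}{m-1}\sum_{i\in V_a}\Big(x_i-\frac{s_a}m\Big)^2.$$
Then $B$ has unit diagonal. Its off-diagonal entries are $-1/(m-1)+O(\epsilon)$ within a group, and $O(\epsilon)$ elsewhere.

Since $\alpha<m-1$, there is a $\rho>0$ with $\rho+(\alpha+\rho)/(m-1)<1$. For sufficiently small $\epsilon$,
$$A=\rho\,ee'-(\alpha+\rho)B+\alpha I$$
is a similarity matrix, and $f_\alpha(x)=\rho-(\alpha+\rho)\,x'Bx$ on $\Delta$.

The form $x'Bx$ is nonnegative on $\Delta$. It vanishes exactly when $x$ is constant on each group, $t_k=0$, and
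$$u_j=t_{j-1}^+,\qquad v_j=t_{j-1}^-\qquad(1\le j\le k).$$
At such a point $s>0$, since otherwise all coordinates would vanish, and $t_j=2|t_{j-1}|-s$. Working backwards from $t_k=0$, we get $t_{j-1}=\pm(t_j+s)/2$ with $0<|t_{j-1}|<s$ at every step. Each sequence of signs gives exactly one point of $\Delta$.

So (1) has exactly $2^k$ global solutions, and they are strict. Their supports consist of $V_1\cup V_2$ and one vertex from each pair, in all possible ways. At such a solution, the derivative of $x'Bx$ is zero in the coordinates of the support. In the missing coordinate of the $j$th pair it equals $2\epsilon^{2j}|t_{j-1}|/c_j>0$. Hence the inequalities in (2) are strict, and all $2^k$ supports are dominant sets at scale $\alpha$.

If $n$ is odd, add an isolated vertex. Since $\rho>0$, the same sets remain dominant. $\square$

### 6.2. The role of the hypotheses

Neither the norm bound nor the symmetry can be dropped from Theorem 2. For $G=2I$ and $b=-e$, equation (3) has solutions with all $2^n$ patterns.

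To see the role of symmetry, take variables $y_0,\dots,y_{n-1}$ and define
$$t_0=y_0^+-2,\qquad t_j=4\epsilon^{-j}y_j^+-2t_{j-1}-1\quad(1\le j\le n-1).$$
Consider the equations
$$y_j=\epsilon^jt_{j-1}\quad(1\le j\le n-1),\qquad y_0=y_0^++\epsilon^nt_{n-1}.$$
They have the form (3), with a nonsymmetric $G$ having one entry close to $1$ and all others $O(\epsilon)$. Thus $\|G\|_F\le2$ for small $\epsilon$. The first equations give $t_j=2|t_{j-1}|-1$, and for $y_0>0$ the last one says that $t_{n-1}=0$. Working backwards as above, we find solutions with $2^{n-1}$ different patterns.

## 7. Conclusions

We have determined the exponential growth rate of the largest number of dominant sets at every scale proportional to the size of the data. The base-two logarithm of this number is zero for $\alpha>n/2-1$. Below that point, and for $\alpha\ge\theta n$ with $\theta>0$ fixed, it is $n/2-\alpha+o(n)$. The term $-\alpha$ accounts for the roughly $2\alpha$ vertices needed before concavity can fail. The term $n/2$ accounts for the symmetry of the similarities, which limits the information carried by the other vertices to half a bit each.

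These are worst-case statements. The extremal similarities are finely tuned, and the competing clusters differ in vertices of very small weight. Because the upper bound uses compactness, its $o(n)$ term is not explicit. It remains open how far below $\theta n$ the formula extends, and whether the maximum number of strict local maximizers of an unrestricted quadratic form on the simplex grows with a base smaller than $2$.

## References

[1] I. M. Bomze, W. Schachinger, and R. Ullrich. The complexity of simple models: A study of worst and typical hard cases for the standard quadratic optimization problem. *Math. Oper. Res.*, 43(2):651–674, 2018.

[2] M. Broom, C. Cannings, and G. T. Vickers. On the number of local maxima of a constrained quadratic form. *Proc. R. Soc. Lond. A*, 443:573–584, 1993.

[3] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proc. 56th ACM Symp. Theory of Computing*, pages 892–903, 2024.

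[4] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[6] R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation*, 15(3):621–638, 2003.

[7] J. W. Moon and L. Moser. On cliques in graphs. *Israel J. Math.*, 3:23–28, 1965.

[8] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1:15–22, 1991.

[9] M. Pavan and M. Pelillo. A new graph-theoretic approach to clustering and segmentation. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, volume 1, pages 145–152, 2003.

[10] M. Pavan and M. Pelillo. Dominant sets and hierarchical clustering. In *Proc. IEEE Int. Conf. Computer Vision*, 2003.

[11] R. Seidel. The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Comput. Geom.*, 5(2):115–116, 1995.

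[12] M. Telgarsky. Benefits of depth in neural networks. In *Proc. Conf. Learning Theory*, pages 1517–1539, 2016.

[13] G. T. Vickers and C. Cannings. On the number of stable equilibria in a one-locus, multi-allelic system. *J. Theor. Biol.*, 131:273–277, 1988.
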